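# An Uncertainty Principle for Relative Entropy Prior Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho (2020) measures prior sensitivity by the interval of posterior means generated by all priors within relative entropy $R$ of the original. We ask how short data can make these intervals, minimizing over all positive bounded likelihoods. For $k$ parameters with independent Gaussian priors, divide the product of the $k$ lengths by its value without data. If $k\le2$, the infimum of this ratio tends to zero with $R$. If $k\ge3$ and $R$ stays bounded, the ratio exceeds a positive constant that does not depend on $k$. Its infimum tends to $(1-2/k)^{k/2}$ as $R\to0$, and to $\exp\{-\frac12[\cosh 2R+\sinh(2R)/(2R)]\}$ as $k\to\infty$. We also give lower bounds for priors with bounded densities and, using the thin-shell theorem, a dimension-free bound for log-concave priors as $R\to0$.

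# 1 Introduction

A prior sensitivity analysis is usually read as a verdict on the data. A narrow range of posterior conclusions is credited to an informative likelihood, and a wide range prompts a search for better data. This reading presupposes that some data would make the range narrow.

This paper tests the presupposition for the *relative entropy prior sensitivity* (REPS) method of Ho (2020). We fix the prior, the relative entropy radius $R$, and $k$ quantities of interest. We then search over all positive bounded likelihoods, of any shape and from any sample size, for the one that makes the $k$ REPS intervals for the posterior means jointly shortest.

The answer changes at $k=3$. With independent Gaussian priors and small $R$, suitable data shrink one or two intervals to a small fraction of their no-data lengths. No data do so for three. The product of the three shrinkage factors is at least $3^{-3/2}-o(1)$ as $R\to0$, uniformly over likelihoods. Beyond that point, one conclusion becomes more robust only if another becomes less so. We call such a bound an *uncertainty principle*.

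The total gain from data also stays bounded as the model grows. For Gaussian priors and bounded $R$, the product of all $k$ shrinkage factors exceeds a constant independent of $k$. We find the exact limit of its infimum as $k\to\infty$, at every radius, for independent and identically distributed (iid) priors with a bounded density and a finite moment generating function. For these priors, all but a bounded number of the intervals nearly contain the corresponding no-data interval, whatever is observed.

The lower bounds come from one device. We construct a finite family of nearby priors whose effects on the posterior balance at every parameter value. Because the balance is pointwise, it survives multiplication by any likelihood.

**Related literature.** The closest results follow a regular model as its sample size grows. Gustafson and Wasserman (1995) show that several local sensitivity diagnostics diverge at a rate determined by the dimension. Gustafson (1996) shows that, for posterior expectations, the class of perturbations must be narrowed as the dimension rises; see also Sivaganesan (1996). Lemma 1 of Ho (2020) gives the rate at which the cost of moving a Gaussian posterior mean vanishes. These results leave open whether a different experiment could do better. To our knowledge, the minimization over likelihoods has not been studied.

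Owhadi, Scovel and Sullivan (2015) argue that learning and robustness conflict. Cvetković and Lie (2025) bound perturbations of the posterior measure from below. Odnoblyudova, Dellaporta and Briol (2026) find that sensitivity in Fisher divergence is proportional to the largest ratio of posterior to prior. The last two papers concern the whole posterior, whereas we study finitely many means, for which data can help. Theorem 4(i) below is akin to the dilation of Seidenfeld and Wasserman (1993). We use the standard linearization of posterior ratios (Lavine, 1991). The threshold $k=3$ comes from the inverse square moment that also underlies James and Stein (1961).

**Outline.** Section 2 states the problem and gives a general bound. Section 3 contains two examples. Section 4 gives sharp constants and dimension-free bounds. Section 5 discusses practice, and Section 6 concludes. Proofs are in Appendix A.

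# 2 The least attainable sensitivity

## 2.1 Setting and notation

Let $\pi$ be a prior for $\theta\in\Theta$. Expectations $\mathbb E$, probabilities $\mathbb P$ and norms $\|\cdot\|_q$ are taken under $\pi$. A *likelihood* is a bounded measurable function $L:\Theta\to(0,\infty)$. After rescaling, every such function is the likelihood of a success in some Bernoulli trial.

A distortion $M\ge0$ with $0<\mathbb EM<\infty$ defines the prior $M\pi/\mathbb EM$, whose relative entropy is

$$\mathcal K(M)=\frac{\mathbb E[M\log M]}{\mathbb EM}-\log\mathbb EM .$$

Call $M$ *admissible* if $\mathcal K(M)\le R$. The upper REPS bound for an integrable function $z(\theta)$ is

$$b(z;L)=\sup_M\frac{\mathbb E[MLz]}{\mathbb E[ML]},\tag{2.1}$$

where $M$ ranges over admissible distortions with $\mathbb E[ML|z|]<\infty$. Ho requires $M>0$. This gives the same supremum, since we can mix any admissible prior with $\pi$.

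## 2.2 Setup

Let $\gamma(\theta)=(\gamma_1,\dots,\gamma_k)$ be integrable quantities of interest. The REPS interval for $\gamma_i$ is $[-b(-\gamma_i;L),\,b(\gamma_i;L)]$. Write $W_i(L)$ for its length, and $W_i^0=W_i(1)$ for its length without data. We study

$$\Pi_k(R)=\inf_L\prod_{i=1}^kW_i(L),\qquad U_k(R)=\frac{\Pi_k(R)}{\prod_iW_i^0}.\tag{2.2}$$

A product with an infinite factor is read as infinite. We use $U_k$ only when the $W_i^0$ are finite.

## 2.3 Solution

The following observation removes the likelihood from the problem.

**Lemma 1.** *Let $M_1,\dots,M_n$ be admissible, with $\mathbb E[M_j|z_j|]<\infty$. Suppose that, for constants $w_j>0$ and $c_j$,*

$$\Gamma=\sum_jw_jM_j(z_j-c_j)\ge0\quad\text{almost surely.}$$

*Then no likelihood has $b(z_j;L)<c_j$ for every $j$. If also $\mathbb P(\Gamma>0)>0$, no likelihood has $b(z_j;L)\le c_j$ for every $j$.*

*Proof.* Such a likelihood would give $\mathbb E[L\Gamma]<0$ in the first case and $\mathbb E[L\Gamma]\le0$ in the second. Both are impossible because $L>0$. □

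A family of $2k$ priors already gives an explicit bound.

**Theorem 1.** *Suppose $\gamma$ has a prior density bounded by $D$. If $k\ge3$, then for every $R>0$,*

$$\Pi_k(R)\ge\frac{k!}{k^kD}\left[\Big(1-\frac2k\Big)\big(1-e^{-R}\big)\right]^{k/2}.\tag{2.3}$$

*If $k=1$, then $\Pi_1(R)\ge(1-e^{-R})/(2D)$.*

For a standard Gaussian prior, $W_i^0=\sqrt{8R}$. Evaluating (2.3) at $k=3$ shows that, for every $R\le0.1$ and every likelihood, at least one of any three independent Gaussian parameters keeps 30% of its no-data length.

# 3 Two illustrative examples

Both examples hold the likelihood fixed and let $R\to0$. Let $\mu$ be the original posterior mean of $z$. If $L(z-\mu)$ has a finite moment generating function near zero, then

$$b(z;L)=\mu+\sqrt{2R}\left(\frac{\|L(z-\mu)\|_2}{\mathbb EL}+o(1)\right).\tag{3.1}$$

Expansions of this kind are standard (Gustafson, 1996; Lam, 2016). Appendix A.1 includes a proof. In this section $\gamma=\theta\sim\mathcal N(0,I_k)$.

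## 3.1 Example 1: Gaussian location model

With $T$ unit-variance observations averaging zero, $L=e^{-T|\theta|^2/2}$, and

$$W_i(L)/W_i^0\to(1+T)^{k/2}(1+2T)^{-(k+2)/4}.$$

For $k\ge3$ this is smallest at $T=2/(k-2)$ and diverges as $T\to\infty$, an instance of the dimension effect in Gustafson (1996). At $k=4$ and $T=100$, one of Ho's calibration benchmarks, the data lengthen each interval by a factor of about 3.6.

## 3.2 Example 2: inverse square likelihood

For $k\ge3$, any likelihood and any $\mu\in\mathbb R^k$, the Cauchy–Schwarz inequality and (A.13) below give

$$\sum_{i=1}^k\frac{\|L(\theta_i-\mu_i)\|_2^2}{(\mathbb EL)^2}\ge\frac1{\mathbb E|\theta-\mu|^{-2}}\ge k-2 .$$

Without data the left side equals $k$. Data therefore remove at most two parameters' worth of squared local sensitivity. The likelihood $1/(\varepsilon+|\theta|^2)$ approaches this bound as $\varepsilon\to0$. For $k\le2$ it drives the left side to zero.

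This calculation does not bound $U_k(R)$, because (3.1) is not uniform in $L$. The results below allow the likelihood to depend on $R$.

# 4 Quantifying the gain from data

## 4.1 Small relative entropy

Define

$$\kappa=\sup\left\{\mathbb E\Big[\Big(\sum_i\alpha_i(\gamma_i-a_i)^2\Big)^{-1}\Big]:\ a\in\mathbb R^k,\ \alpha_i>0,\ \prod_i\alpha_i=1\right\}.\tag{4.1}$$

**Theorem 2.** *Suppose $\gamma$ has a bounded prior density, and let $R\to0$.*

*(i) If $k\ge3$, then $\kappa<\infty$ and*
$$\Pi_k(R)\ge\Big(\frac{8R}{k\kappa}\Big)^{k/2}\big(1-O(R^{1/4})\big).$$

*(ii) If the density is symmetric about a point and has convex upper level sets, then $\Pi_k(R)/(8R)^{k/2}\to(k\kappa)^{-k/2}$ for every $k\ge1$. The limit is zero exactly when $k\le2$.*

For log-concave priors, the resulting constant does not deteriorate with the dimension.

**Theorem 3.** *There is a universal $c>0$ such that, if $k\ge3$ and $\gamma$ has a log-concave prior density with correlation matrix $P$, then*

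$$\liminf_{R\to0}U_k(R)\ge c\sqrt{\det P}.$$

The proof uses the thin-shell theorem of Klartag and Lehec (2025). An input of that strength is needed: Appendix A.4 shows that Theorem 3 implies the thin-shell bound for symmetric log-concave laws.

## 4.2 Large models

Now fix $R>0$. Let $\gamma_1,\gamma_2,\dots$ be iid under the prior, with a bounded density and a moment generating function that is finite on $\mathbb R$.

For each sign, a unique $\lambda_\pm>0$ gives the tilt $m_\pm=e^{\pm\lambda_\pm\gamma_1}/\mathbb Ee^{\pm\lambda_\pm\gamma_1}$ relative entropy $R$. These tilts are the worst-case priors without data. Set

$$b^0_\pm=\mathbb E[\pm\gamma_1m_\pm],\qquad y_\pm=\pm\gamma_1-b^0_\pm,\qquad X_\pm=m_\pm y_\pm,\qquad Y_\pm=\lambda_\pm m_\pm y_\pm^2 .$$

The no-data length is $W^0=b^0_++b^0_-$. Define

$$N(R)=\frac{\operatorname{Var}(X_++X_-)}{W^0\,\mathbb E[Y_++Y_-]}.\tag{4.2}$$

**Theorem 4.** *Under the assumptions of this subsection:*

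*(i) There is a constant $C$, depending only on $R$ and the law of $\gamma_1$, such that for every $k$ and every likelihood,*
$$\sum_{i=1}^k\sum_\pm\min\Big\{\big(b^0_\pm-b(\pm\gamma_i;L)\big)_+,\,1\Big\}\le C.$$

*(ii) $\lim_{k\to\infty}U_k(R)=e^{-N(R)/2}$.*

By part (i), at most $C/\eta$ endpoints move inward by more than $\eta\le1$, however large the model.

The intuition for part (ii) is a trade-off. A nearly flat likelihood $1+\xi$ shortens interval $i$ through the correlation of $\xi$ with a function of $\gamma_i$. It also lengthens every interval in proportion to $\mathbb E\xi^2$. Formula (4.2) balances these effects. The main work in the proof is to show that likelihoods far from flat do no better.

## 4.3 Gaussian prior

For Gaussian priors both limits are explicit, and the lower bound is uniform in $k$ and $R$ together.

**Theorem 5.** *Suppose $\gamma_1,\dots,\gamma_k$ are independent nondegenerate Gaussians under the prior.*

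*(i) For each $R_0<\infty$ there is $c>0$ such that $U_k(R)\ge c$ for all $k\ge3$ and $0<R\le R_0$.*

*(ii) For each $k\ge1$, $\ \lim_{R\to0}U_k(R)=(1-2/k)_+^{k/2}$.*

*(iii) For each $R>0$,*
$$\lim_{k\to\infty}U_k(R)=\exp\left\{-\frac12\Big[\cosh2R+\frac{\sinh2R}{2R}\Big]\right\}.$$

Both iterated limits equal $1/e$. Part (iii) also shows that the constant in part (i) must depend on $R_0$.

# 5 Implications for practice

**Reading REPS intervals.** Long intervals for several posterior means need not indicate weak data. The natural benchmark for their product is $\Pi_k(R)$, and Theorem 1 bounds it from the prior alone.

**Subspaces.** All distortions in our lower bounds are functions of $\gamma$. The bounds therefore hold when only the marginal prior of a block of parameters is distorted, as in Ho's application, provided that the block determines $\gamma$.

**Additional constraints.** Ho suggests restricting the marginal data density as an option. Such a restriction can restore learning. Take $\theta\sim\mathcal N(0,I_k)$ and $L=e^{-T|\theta-\bar X|^2/2}$, and require $\mathbb E[ML]\ge\beta\,\mathbb EL$ for some $\beta\in(0,1]$, where $\mathbb EM=1$. The distorted posterior mean of $1/L$ is then at most $1/(\beta\,\mathbb EL)$. By Jensen's inequality, every distorted posterior mean $\tilde\mu$ of $\theta$ satisfies

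$$|\tilde\mu-\bar X|^2\le\frac{k\log(1+T)+|\bar X|^2+2\log(1/\beta)}{T}.$$

For bounded $\bar X$, all $k$ intervals now shrink to points as $T\to\infty$.

**Regularity conditions.** Positivity of $L$ cannot simply be dropped. Data that logically exclude everything outside a small box confine every well-defined posterior mean to that box.

# 6 Conclusion

For three or more quantities with a bounded joint prior density, a relative entropy ball leaves an amount of sensitivity that no positive bounded likelihood removes. We have determined that amount at small radii for symmetric unimodal priors, and at every radius for large models with light-tailed iid priors. We have not determined $U_k(R)$ when both arguments are fixed, and our results concern posterior means rather than quantiles.

# Appendix

## A Proofs

### A.1 Preliminaries

**Upper bounds.** The Gibbs variational inequality states that $\mathbb E[Mf]/\mathbb EM\le\mathcal K(M)+\log\mathbb Ee^f$. Hence, for $\lambda>0$,

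$$\mathbb E\exp[\lambda L(z-c)]\le e^{-R}\quad\Longrightarrow\quad b(z;L)\le c.\tag{A.1}$$

**Relative entropy.** Let $h(x)=x\log x-x+1$. Suppose $m>0$, $\mathbb Em=1$, $F\ge0$ and $Z=\mathbb E[mF]>0$. Since $-Z\log Z\le1-Z$,

$$\mathcal K(mF)\le Z^{-1}\big\{\mathbb E[mF\log m]+\mathbb E[m\,h(F)]\big\}.\tag{A.2}$$

For $\psi\ge-1$ we have $h(1+\psi)\le\psi^2$ and $h(1+\psi)\le(\psi^2+|\psi|^3)/2$.

**Negative moments.** If $\rho\ge0$ satisfies $\mathbb P(\rho\le u)\le Bu^k$ for all $u>0$, then for $0<q<k$,

$$\mathbb E\rho^{-q}\le\int_0^\infty qu^{-q-1}\min(1,Bu^k)\,du=\frac k{k-q}B^{q/k}.\tag{A.3}$$

For positive random variables $Q_1,\dots,Q_n$ and $q\ge1$, the arithmetic–harmonic mean inequality gives

$$\Big\|\Big(\sum_lQ_l\Big)^{-1}\Big\|_q\le n^{-1}\max_l\|Q_l^{-1}\|_q.\tag{A.4}$$

**Products.** Suppose $0<\rho_1\le\dots\le\rho_k$, $\rho_1\rho_2\rho_3\ge c$ and $\sum_i(1-\rho_i)_+\le C$. Then $\rho_i\ge c^{1/3}$ for $i\ge3$. Using $\log\rho\ge-(1-\rho)/\rho$,

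$$\prod_i\rho_i\ge c\exp(-Cc^{-1/3}).\tag{A.5}$$

**Proof of (3.1).** Put $s=\sqrt{2R}$ and $f=L(z-\mu)$, so that $\mathbb Ef=0$. We may assume $f\ne0$. With $\lambda=s/\|f\|_2$ and $c=\mu+s\beta$,

$$\log\mathbb Ee^{\lambda L(z-c)}=s^2/2-s^2\beta\,\mathbb EL/\|f\|_2+O(s^3).$$

If $\beta>\|f\|_2/\mathbb EL$, then (A.1) applies for small $s$.

Conversely, let $\phi$ be bounded, with mean zero and $\|\phi\|_2<1$. Then $1+s\phi$ is admissible for small $s$ and gives the posterior mean $\mu+s\,\mathbb E[\phi f]/\mathbb EL+o(s)$. Take the supremum over $\phi$. □

### A.2 Proof of Theorem 1

Fix a likelihood with finite lengths. Let $a_i$ be the midpoint of interval $i$, and take any $t_i>W_i/2$. Put $y_i=(\gamma_i-a_i)/t_i$, so that $b(\pm y_i;L)<1$. Define

$$\rho=\frac1k\sum_i|y_i|,\qquad M_{i\pm}=\mathbf 1\{\rho\ge1\}\Big(1\pm\frac{\operatorname{sgn}y_i}\rho\Big)\ge0 .$$

These distortions balance:

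$$\sum_{i,\pm}M_{i\pm}(\pm y_i-1)=2\cdot\mathbf 1\{\rho\ge1\}\sum_i\Big(\frac{|y_i|}\rho-1\Big)=0 .$$

By Lemma 1, one of them, say $M$, is not admissible.

Let $q=\mathbb E\min(1,\rho^{-2})$, so that $\mathbb E(M-1)^2\le q$. If $q<1$, then $Z=\mathbb EM>0$ and

$$\mathbb EM^2\le2Z-(1-q)\le Z^2/(1-q).$$

Jensen's inequality then gives $R<\mathcal K(M)\le\log(\mathbb EM^2/Z^2)\le-\log(1-q)$. Whether or not $q<1$, we conclude that

$$1-e^{-R}\le\mathbb E\min(1,\rho^{-2}).\tag{A.6}$$

The volume formula for an $\ell^1$ ball gives $\mathbb P(\rho\le u)\le Bu^k$ with $B=D(k^k/k!)\prod_i2t_i$. For $k\ge3$, (A.3) yields $1-e^{-R}\le\frac k{k-2}B^{2/k}$. For $k=1$, the right side of (A.6) is at most $D\int\min(1,t_1^2/x^2)\,dx=4Dt_1$. Let $t_i\downarrow W_i/2$. □

### A.3 Proof of Theorem 2

**Part (i).** Let $D$ bound the density. A linear map of determinant one preserves this bound, so $\kappa<\infty$ by (A.3).

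Take $a_i$ and $t_i$ as in A.2. Put

$$\tau=\Big(\prod_it_i\Big)^{1/k},\qquad x_i=\frac{\tau(\gamma_i-a_i)}{t_i},\qquad r=|x|.$$

Then $b(\pm x_i;L)<\tau$ and $\mathbb Er^{-2}\le\kappa$. By (A.3), $\mathbb Er^{-5/2}$ is bounded in terms of $k$ and $D$. Define

$$g_i=\frac{k\,\mathbb E[x_i^2/r^4]}{\mathbb Er^{-2}},\qquad c_i=\frac{2k\tau}{1+g_i},\qquad\psi_i=\frac{c_ix_i}{r^2}.$$

Since $\sum_ig_i=k$, we have $\sum_i\tau/c_i=1$. Since $4g_i\le(1+g_i)^2$, we have $\mathbb E\psi_i^2\le k\kappa\tau^2$. Also $|\psi_i|\le2k\tau/r$.

Let $G=\{r\ge2k\tau\}$ and $M_{i\pm}=\mathbf 1_G(1\pm\psi_i)\ge0$. Then

$$\sum_{i,\pm}c_i^{-1}M_{i\pm}(\pm x_i-\tau)=2\cdot\mathbf 1_G\sum_i\Big(\frac{x_i^2}{r^2}-\frac\tau{c_i}\Big)=0,$$

so some $M_{i\pm}$ is not admissible. On the other hand,

$$\mathbb Eh(M_{i\pm})\le\mathbb P(G^c)+\tfrac12\mathbb E\psi_i^2+\tfrac12\mathbb E[|\psi_i|^3\mathbf 1_G]\le\tfrac12k\kappa\tau^2+\mathbb E(2k\tau/r)^{5/2},$$

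and $\mathbb EM_{i\pm}\ge1-O(\tau)$. By (A.2) with $m=1$, there are constants $\tau_0,C$, independent of $L$, such that

$$\tau\ge\tau_0\qquad\text{or}\qquad R\le\tfrac12k\kappa\tau^2(1+C\sqrt\tau).$$

Hence $\tau^2\ge\frac{2R}{k\kappa}(1-O(R^{1/4}))$ uniformly in $L$. Let $t_i\downarrow W_i/2$.

**Part (ii).** Center the prior at zero. By Anderson's (1955) inequality, translating a centered ellipsoid cannot increase its probability under such a density. The supremum in (4.1) may therefore be restricted to $a=0$. The density is bounded below near zero, so $\kappa=\infty$ if $k\le2$.

Let $Q=\sum_i\alpha_i\gamma_i^2$ with $\prod_i\alpha_i=1$, and take $L=1/(\varepsilon+Q)$. The posterior mean is zero and each $L\gamma_i$ is bounded. By (3.1) and the arithmetic–geometric mean inequality,

$$\limsup_{R\to0}\frac{\Pi_k(R)}{(8R)^{k/2}}\le\prod_i\frac{\|L\gamma_i\|_2}{\mathbb EL}\le\frac{(\mathbb E[L^2Q]/k)^{k/2}}{(\mathbb EL)^k}\le(k\,\mathbb EL)^{-k/2}.$$

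Let $\varepsilon\downarrow0$, optimize over $\alpha$, and use part (i) when $k\ge3$. □

### A.4 Proof of Theorem 3

Here $c,C$ denote universal positive constants. Call a vector *isotropic* if it has mean zero and identity covariance. Marginals of isotropic log-concave vectors are isotropic and log-concave. We use three facts about such a vector $\eta\in\mathbb R^j$.

1. $\operatorname{Var}|\eta|^2\le Cj$ (Klartag and Lehec, 2025, Theorem 1.1).
2. $\|p(\eta)\|_4\le C\|p(\eta)\|_2$ for polynomials $p$ of degree at most two (Carbery and Wright, 2001).
3. The density of $\eta$ is bounded by a constant depending only on $j$ (Lovász and Vempala, 2007).

**Step 1: an inverse moment.** Let $j\ge5$, $a\in\mathbb R^j$, $Q=|\eta-a|^2$ and $\nu=\mathbb EQ=j+|a|^2$. Fact 1 gives

$$\operatorname{Var}Q\le2\operatorname{Var}|\eta|^2+8|a|^2\le C\nu.$$

Fact 3 and (A.3)–(A.4), applied to $\lfloor j/5\rfloor$ blocks of five coordinates, give $\|Q^{-1}\|_2\le C/j$. By Fact 2,

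$$\mathbb EQ^{-1}=\frac1\nu+\frac1{\nu^2}\mathbb E\frac{(Q-\nu)^2}Q\le\frac1\nu+\frac{\|Q-\nu\|_4^2\,\|Q^{-1}\|_2}{\nu^2}\le\frac1j\Big(1+\frac Cj\Big).\tag{A.7}$$

**Step 2: reduction to a determinant.** Let $\Sigma=\operatorname{Cov}\gamma$. Each quadratic form in (4.1) can be written as $Q=x'Ax$. Here $x=\eta-a$, the vector $\eta\in\mathbb R^k$ is isotropic and log-concave, and $\det A=\det\Sigma$. Put

$$\ell=Q^{-1}/\mathbb EQ^{-1},\qquad S=\mathbb E[\ell^2xx'].$$

The matrix $S$ is finite and positive definite, and

$$1/\mathbb EQ^{-1}=\operatorname{tr}(AS)\ge k(\det\Sigma\det S)^{1/k}.$$

By (3.1), $W_i^0\sim\sqrt{8R\,\Sigma_{ii}}$. In view of Theorem 2(i), it suffices to prove $\det S\ge c$.

**Step 3: eigenvalues.** Rotate so that $S$ is diagonal, with entries $s_1\le\dots\le s_k$. For a positive semidefinite $B\neq0$, Cauchy–Schwarz gives

$$1=(\mathbb E\ell)^2\le\operatorname{tr}(BS)\,\mathbb E(x'Bx)^{-1}.$$

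First take $B=\operatorname{diag}(s_1^{-1},s_2^{-1},s_3^{-1},0,\dots,0)$. The vector $(x_i/\sqrt{s_i})_{i\le3}$ has density at most $C\sqrt{s_1s_2s_3}$. Thus (A.3) gives $s_1s_2s_3\ge c$.

Next let $j$ be the number of $s_i$ below one. If $j\ge5$, take $B$ to be the projection onto the first $j$ coordinates. By (A.7), $\sum_{i\le j}s_i\ge j-C$. Hence $\sum_i(1-s_i)_+\le C$, which also holds trivially if $j\le4$. Now (A.5) gives $\det S\ge c$. □

**The converse.** Let $\gamma$ be symmetric, isotropic and log-concave, with $k\ge3$. Theorem 2(ii) and the conclusion of Theorem 3 give $k\,\mathbb E|\gamma|^{-2}\le c^{-2/k}$. Therefore

$$\mathbb E(|\gamma|-\sqrt k)^2\le\mathbb E\frac{(|\gamma|^2-k)^2}{|\gamma|^2}=k^2\,\mathbb E|\gamma|^{-2}-k\le k(c^{-2/k}-1)\le C,$$

which is the thin-shell bound.

### A.5 Proof of Theorem 4

The relative entropy of an exponential tilt is continuous and strictly increasing in $\lambda>0$, starting from zero. It tends to infinity because the law has no atoms. Thus $\lambda_\pm$ are well defined, and $m_\pm=\exp(\lambda_\pm y_\pm+R)$. By (A.1), $b(\pm\gamma_1;1)=b^0_\pm$.

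Index signed coordinates by $j=(i,\pm)$, and write $z_j=\pm\gamma_i$. Let $\lambda_j,b_j^0,y_j,m_j,X_j,Y_j$ be the corresponding copies of the objects in Section 4.2. All their moments are finite, $\mathbb Em_j=1$ and $\mathbb EX_j=0$.

For a set $J$ of $n$ signed coordinates and weights $w_j\in[1,K]$, define

$$S=\sum_Jw_jX_j,\qquad Q=\sum_Jw_jY_j,\qquad H=\mathbb EQ,\qquad V=\mathbb ES^2 .$$

Then $H\asymp n$. Terms belonging to different coordinates $i$ are independent. Independence and the Marcinkiewicz–Zygmund inequality give, for each fixed $q$ and uniformly in $j$,

$$\begin{gathered}\|S\|_q+\|Q-H\|_q=O(\sqrt n),\qquad|\mathbb E[SX_j]|+|\mathbb E[SY_j]|=O(1),\\ \mathbb E[S^2Y_j]=V\,\mathbb EY_j+O(1).\end{gathered}\tag{A.8}$$

**Lemma 2.** *Fix $K$ and consider a sequence of such sets and weights with $n\to\infty$. Suppose that $\sum_J|\Delta_j|\le K$, and that for each term of the sequence some likelihood has $b(z_j;L)\le b_j^0-\Delta_j$ for all $j\in J$. Then*

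$$\sum_Jw_j\Delta_j\le\frac V{2H}+o(1).$$

*Proof.* Let $A=\sum_Jw_j\Delta_jm_j$. Then $\|A\|_q=O(1)$ and $\mathbb EA=\sum_Jw_j\Delta_j$. Suppose that $\mathbb EA\ge V/(2H)+3\varepsilon$ along a subsequence, for some $\varepsilon>0$. We construct a family that contradicts Lemma 1.

*Construction.* Put $\xi=-S/\max(Q,H/2)$. By (A.8), $\|\xi+S/H\|_q=O(1/n)$. Set $u_j=\xi-A/H+\beta_j$, where the constant $\beta_j$ is determined by

$$\mathbb E[u_jY_j]=-\Big(\frac V{2H^2}+\frac\varepsilon H\Big)\mathbb EY_j.\tag{A.9}$$

By (A.8), $\beta_j=O(1/n)$. Hence $\|u_j+S/H\|_q=O(1/n)$, and

$$\|u_j\|_q=O(n^{-1/2}),\qquad\mathbb E[u_j^2Y_j]=\frac V{H^2}\mathbb EY_j+O(n^{-3/2}).\tag{A.10}$$

*Balance.* Define

$$\Gamma=\sum_Jw_jm_j(1+\lambda_ju_jy_j)(y_j+\Delta_j)=S+A+\sum_Jw_ju_jY_j+\sum_Jw_j\lambda_j\Delta_ju_jX_j .$$

The last sum has $L^q$ norm $O(n^{-1/2})$. By (A.9), $\mathbb E\Gamma=\mathbb EA-V/(2H)-\varepsilon+o(1)$, which eventually exceeds $\varepsilon$.

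The first three terms add up to

$$(S+\xi Q)+A(1-Q/H)+\sum_Jw_j\beta_jY_j .$$

The term $S+\xi Q$ is bounded by $|S|$ and vanishes unless $Q<H/2$, an event of probability $O(n^{-q})$ for every $q$. The second term, and the third after centering, have $L^q$ norm $O(n^{-1/2})$. Thus $\|\Gamma-\mathbb E\Gamma\|_q=O(n^{-1/2})$ for every $q$.

By Markov's inequality and a union bound, the event

$$G=\Big\{\Gamma>0,\ \max_j|\lambda_ju_jy_j|\le1\Big\}$$

has $\mathbb P(G^c)=O(n^{-q})$ for every $q$. Put $F_j=\mathbf 1_G(1+\lambda_ju_jy_j)$ and $M_j=m_jF_j\ge0$. Then

$$\sum_Jw_jM_j(z_j-b_j^0+\Delta_j)=\mathbf 1_G\Gamma,$$

which is nonnegative, and positive on $G$.

*Admissibility.* We have $Z_j=\mathbb EM_j\to1$. Apply (A.2) with $\log m_j=R+\lambda_jy_j$. The contributions of $G^c$ and of the cubic term in the bound for $h$ are $O(n^{-3/2})$. By (A.9) and (A.10),

$$Z_j\big(\mathcal K(M_j)-R\big)\le\lambda_j\Big(\mathbb E[u_jY_j]+\tfrac12\mathbb E[u_j^2Y_j]\Big)+O(n^{-3/2})=-\frac{\varepsilon\lambda_j\mathbb EY_j}H+O(n^{-3/2}).$$

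For large $n$ this is negative for every $j$. All the $M_j$ are then admissible, contradicting Lemma 1. □

**Part (i).** Write $\delta_j=b_j^0-b(z_j;L)$. With unit weights, $V/(2H)\le C_0$ for a constant $C_0$ and every $J$.

Suppose the sums in part (i) tend to infinity along some sequence. Then the size of $J=\{j:\delta_j>0\}$ tends to infinity. We can eventually choose $0\le\Delta_j\le\delta_j$ with $\sum_J\Delta_j=C_0+1$. This contradicts Lemma 2.

**Part (ii), lower bound.** Take any sequence of likelihoods with $k\to\infty$ and $\prod_iW_i/W^0\le1$. Put

$$x_i=W_i/W^0-1=-(\delta_{i+}+\delta_{i-})/W^0 .$$

*Step 1: the total movement is bounded.* Theorem 1 with $k=1$ bounds $1+x_i$ away from zero. By part (i), the negative terms of $\sum_i\log(1+x_i)$ therefore have bounded sum. The whole sum is nonpositive, so $\sum_i|\log(1+x_i)|=O(1)$.

Let $I$ consist of the $i$ with $x_i\le1$ and $\delta_{i+},\delta_{i-}<1$. Then $I$ omits $O(1)$ coordinates, and $\sum_I|x_i|=O(1)$. Using $|\delta|=2\max(\delta,0)-\delta$ and part (i), there is a constant $C_1$ with

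$$\sum_{i\in I}\big(|\delta_{i+}|+|\delta_{i-}|\big)\le C_1.\tag{A.11}$$

If $J$ omits $O(1)$ of the $2k$ signed coordinates, and all but at most one of its weights equal one, then for fixed $K$,

$$V/(2H)\to N(R)W^0/2.\tag{A.12}$$

*Step 2: no endpoint moves inward appreciably.* Suppose $\delta_{j^*}\ge\eta>0$ along a subsequence, where $j^*$ may depend on $k$. Apply Lemma 2 to $j^*$ together with the signed coordinates of $I$. Give $j^*$ a fixed weight $w\ge1$ and $\Delta_{j^*}=\eta$. Give the others weight one and $\Delta_j=\delta_j$.

By (A.11) and (A.12), $w\eta-C_1\le N(R)W^0/2$. This fails for large $w$. Hence $\limsup_k\max_j\delta_j\le0$.

*Step 3: conclusion.* Fix $\eta\in(0,1/2)$ and let $I'=\{i\in I:x_i\le\eta\}$. This set omits $O(1)$ coordinates. By Step 2, for large $k$ we have $|x_i|\le\eta$ on $I'$ and $x_i>0$ off $I'$.

Lemma 2 with unit weights on the signed coordinates of $I'$ gives $\sum_{I'}x_i\ge-N(R)/2-o(1)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

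$$\sum_i\log(1+x_i)\ge-N(R)/2-\eta C_1/W^0-o(1).$$

Letting $\eta\downarrow0$ proves $\liminf_kU_k(R)\ge e^{-N(R)/2}$.

**Part (ii), upper bound.** Take all $2k$ signed coordinates with unit weights. Let $\xi$ be $-S/H$ clipped to $[-\frac12,\frac12]$, and set $L=1+\xi$. By (A.8), clipping changes $-S/H$ by less than any power of $1/k$ in every $L^q$. For $\varepsilon>0$ put

$$\Delta_j=\frac{\mathbb E[SX_j]}H-\frac{V\,\mathbb EY_j}{2H^2}-\frac\varepsilon k=O(1/k).$$

Expand the exponential to second order. The remainder is controlled because $|\xi|\le\frac12$ and all exponential moments of $y_j$ are finite. This gives

$$\begin{aligned}e^R\,\mathbb Ee^{\lambda_jL(y_j+\Delta_j)}&=\mathbb E\big[m_je^{\lambda_j(\xi y_j+L\Delta_j)}\big]\\&=1+\lambda_j\Big(\mathbb E[\xi X_j]+\Delta_j+\tfrac12\mathbb E[\xi^2Y_j]\Big)+O(k^{-3/2})\\&=1-\lambda_j\varepsilon/k+O(k^{-3/2}).\end{aligned}$$

For large $k$, (A.1) yields $b(z_j;L)\le b_j^0-\Delta_j$ for every $j$. Also

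$$\sum_j\Delta_j=\frac V{2H}-2\varepsilon=\frac{N(R)W^0}2-2\varepsilon.$$

Since $1+x\le e^x$, we obtain $U_k(R)\le\exp\{-N(R)/2+2\varepsilon/W^0\}$ for large $k$. Let $\varepsilon\downarrow0$. □

### A.6 Proof of Theorem 5

Shifting and rescaling coordinates leaves $U_k$ unchanged, so let $\gamma\sim\mathcal N(0,I_k)$. Put $s=\sqrt{2R}$. Then $\lambda_\pm=b^0_\pm=s$ and $W^0=2s$.

**Part (ii).** If $\prod_i\alpha_i=1$, Hölder's inequality gives $\prod_i(1+2u\alpha_i)\ge(1+2u)^k$ for $u\ge0$. Hence, for $k\ge3$,

$$\begin{aligned}\mathbb E\Big(\sum_i\alpha_i(\gamma_i-a_i)^2\Big)^{-1}&=\int_0^\infty\prod_i\frac{\exp\{-u\alpha_ia_i^2/(1+2u\alpha_i)\}}{\sqrt{1+2u\alpha_i}}\,du\\&\le\int_0^\infty(1+2u)^{-k/2}\,du=\frac1{k-2}.\end{aligned}\tag{A.13}$$

Equality holds at $a=0$ and $\alpha_i=1$. Thus $\kappa=1/(k-2)$ for $k\ge3$, and Theorem 2(ii) gives the claim for every $k$.

**Part (iii).** Gaussian integration gives

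$$\mathbb EX_\pm^2=e^{s^2}(1+s^2),\qquad\mathbb E[X_+X_-]=e^{-s^2}(s^2-1),\qquad\mathbb EY_\pm=s .$$

Therefore $N(R)=\cosh(s^2)+\sinh(s^2)/s^2$. Apply Theorem 4(ii).

**Part (i).** All constants below depend only on $R_0$. By Theorem 1, any three of the ratios $W_i/(2s)$ have product bounded below. By (A.5), it suffices to prove

$$\sum_i(s-W_i/2)_+\le Cs.\tag{A.14}$$

*Step 1: distant intervals.* Let $a_i$ be the midpoint of interval $i$. Suppose three coordinates have $W_i<2s$. Applying (A.6) to these three with $t_i=s$ gives

$$1-e^{-R}\le18R\,\mathbb E|\gamma-a|^{-2},$$

where $\gamma$ and $a$ are restricted to the three coordinates. By the integral in (A.13), the expectation tends to zero as $|a|\to\infty$. So there is a constant $A$ such that at most two coordinates have both $W_i<2s$ and $|a_i|>A$.

*Step 2: construction.* Let $I$ be the set of the $n$ coordinates with $W_i<2s$ and $|a_i|\le A$. Suppose $\sum_I(s-W_i/2)>Ks$, where $K\ge13$ will be chosen below. Then $n>K$.

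Choose $t_i\in(W_i/2,s]$ with $\sum_I(s-t_i)=Ks$. Their average is $\lambda=s(1-K/n)$. For $j=(i,\pm)$ with $i\in I$, put $z_j=\pm\gamma_i$ and

$$x_i=\gamma_i-a_i,\qquad t_i'=t_i+a_i\tanh(\lambda a_i),\qquad v_j=\pm x_i-t_i',$$

$$m_j=e^{\lambda z_j-\lambda^2/2},\qquad w_j=\frac{e^{\mp\lambda a_i}}{2\cosh\lambda a_i}.$$

Since $t_i'\ge t_i$, we have $b(v_j;L)<0$. Also $t_i'=O(s)$. Define

$$S=\sum_jw_jm_jv_j=\sum_{i\in I}\frac{e^{-\lambda^2/2}}{\cosh\lambda a_i}\big(x_i\sinh\lambda x_i-t_i'\cosh\lambda x_i\big),\qquad Q=\sum_jw_jm_j|v_j|.$$

Then $u=-S/Q$ lies in $[-1,1]$. The distortions $M_j=m_j(1+u\operatorname{sgn}v_j)$ are nonnegative and satisfy

$$\sum_jw_jM_jv_j=S+uQ=0 .$$

By Lemma 1, they cannot all be admissible.

*Step 3: admissibility.* The constants in this step do not depend on $K$. We have $\mathbb ES=\sum_I(\lambda-t_i)=0$. The $n$ summands of $S$ are independent, with $L^{12}$ norms $O(s)$. Hence $\|S\|_{12}=O(s\sqrt n)$. Likewise $\|Q-H\|_{12}=O(\sqrt n)$, where $H=\mathbb EQ$.

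Considering $|x|\le2t_i'$ and $|x|>2t_i'$ separately shows that

$$e^{\lambda x}|x-t_i'|+e^{-\lambda x}|x+t_i'|\ge c|x| .$$

Thus $Q\ge c\sum_I|x_i|$ and $H\asymp n$. Applying (A.3)–(A.4) to blocks of 13 coordinates gives $\|Q^{-1}\|_{12}=O(1/n)$. By Hölder's inequality,

$$\Big\|u+\frac SH\Big\|_4=\Big\|\frac{S(Q-H)}{QH}\Big\|_4=O(s/n),\qquad\|u\|_4=O(s/\sqrt n).$$

The function $\phi_j=m_j(z_j-\lambda)\operatorname{sgn}v_j$ depends on a single coordinate. So $\mathbb E[S\phi_j]=\operatorname{Cov}(S,\phi_j)=O(s)$, and therefore $\mathbb E[u\phi_j]=O(s/n)$. For large $K$ we also have $\mathbb EM_j\ge1/2$. Now (A.2) gives

$$\mathcal K(M_j)\le\frac{\lambda^2}2+2\big(\lambda|\mathbb E[u\phi_j]|+\mathbb E[m_ju^2]\big)\le R\Big(1-\frac Kn\Big)+\frac{C'R}n .$$

If in addition $K\ge C'$, every $M_j$ is admissible, a contradiction. For this $K$ we therefore have $\sum_I(s-W_i/2)\le Ks$. Together with Step 1, this proves (A.14) with $C=K+2$. □
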